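# Vanishing Fréchet bounds and the limits of linear and small-block convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fréchet inequality bounds the probability that a sum of $d$ risks falls in a given set, using marginal information alone. Van Parys, Goulart and Embrechts compute the sharp bound with small convex programs when this information consists of two moments or of evenly spaced histograms. We show that, just beyond either class, programs of the same form cannot even recognize an impossible event. We consider programs that never underestimate the bound and in which the data enter only the objective. They may use arbitrary real coefficients, auxiliary variables and equations, and arbitrary convex constraints of low dimension.

Let $d$ be large. With four marginal moments and any bounded nonempty event, every program with at most $\exp(d^{1/40})$ constraints of dimension at most $d^{1/40}$ returns at least $1$ on an instance whose Fréchet bound is exactly $0$. For an interval and suitable unevenly spaced histograms with $b\ge d^{40}$ bins, the same holds for $b^{d/1000}$ constraints of dimension $b^{1/40}$. Such programs therefore achieve no finite approximation factor. The proof also gives an exponential lower bound for monotone linear programs.

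## 1 Introduction

An insurer holding risks $X_1,\dots,X_d$ wishes to bound the probability that $S_d:=\sum_i X_i$ falls in a Borel set $E$, such as a reinsurance layer. Suppose that only the marginal expectations $\mu_i$ of certain vector valued functions $g_i$ are known. The best available bound is the Fréchet bound

$$F(\mu):=\sup\left\{\mathbb P(S_d\in E)\ \middle|\ \mathbb E\,g_i(X_i)=\mu_i,\ \forall i\in[d]\right\}.\tag{1}$$

Van Parys et al. (2016) solve this problem in two cases by a recursion of epi-additions. For means and variances the recursion uses $O(d)$ semidefinite constraints of order at most three. For histograms with a common bin width it is a linear program of polynomial size, and they single out the even spacing as the reason. Both programs have the following form.

**Definition 1** (Safe formulation). *A formulation with $k$ constraints of dimension $q$ is a problem*

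$$\Phi(\mu):=\inf\left\{\textstyle\sum_i\lambda_i(\xi)^\top\mu_i\ \middle|\ \xi\in\mathcal A,\ M_j(\xi)\in K_j,\ \forall j\in[k]\right\}.\tag{2}$$

*Here $\mathcal A$ is a finite dimensional affine space, the maps $\lambda_i$ and $M_j$ are affine, and the sets $K_j\subseteq\mathbb R^q$ are convex. None of them depends on $\mu$. The formulation is safe if $\Phi(\mu)\ge F(\mu)$ whenever (1) is feasible.*

Linear programs have $q=1$. Exponential cone programs have $q=3$, and so do second-order cone programs after the usual splitting of large cones. Semidefinite blocks of order three have $q=6$.

For richer marginal information one might settle for an approximation. If the event is rare, the natural guarantee is $\Phi\le C\cdot F$. However large $C$ is, this forces $\Phi(\mu)=0$ whenever $F(\mu)=0$. We show that small formulations cannot even ensure $\Phi(\mu)<1$ in that case.

### 1.1 Background

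The inequality $\mathbb P(E_1\cap E_2)\le\min(\mathbb P(E_1),\mathbb P(E_2))$ of Fréchet (1935) is a safe formulation which vanishes when the event is logically impossible. For discrete risks, Padmanabhan et al. (2022) give further exact linear programs as well as NP-hardness results. Hardness results do not settle our question. They are conditional, and the coefficients and sets in (2) need not have short descriptions.

Unconditional bounds on the size of formulations start from the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013). Fawzi and Parrilo (2013) treat exact formulations with small semidefinite blocks. Bounds for approximate formulations are due to Chan et al. (2016) and Kothari et al. (2022) in the linear case. In the semidefinite case they are due to Lee et al. (2015), Kothari and Lin (2026) and Pelleriti and Pokutta (2026). The last paper also obtains exponential bounds for exact formulations of knapsack polytopes.

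These approximation bounds concern matrices of the form $W-\eta$, where $W$ counts violated constraints, and they deteriorate as $\eta$ tends to zero. Recognizing a vanishing Fréchet bound corresponds to an arbitrarily small $\eta>0$. This is the regime of the monotone linear programs of Oliveira and Pudlák (2019) and of the monotone separation complexity of Hrubeš (2020). To the best of our knowledge, no superpolynomial lower bound was known there for any explicit problem.

### 1.2 Outline and contributions

Section 2 proves a general statement about signed weights, Theorem 1. We apply it, for all sufficiently large $d$, to two classes of Fréchet problems.

(i) *Four marginal moments.* Let $E$ be bounded and nonempty. Theorem 2 shows that a safe formulation with at most $\exp(d^{1/40})$ constraints of dimension at most $d^{1/40}$ has an input with $F=0$ and $\Phi\ge1$.

(ii) *Unevenly spaced histograms.* Let $b\ge d^{40}$. Theorem 3 gives bins and an interval $E$ for which the same holds with $b^{d/1000}$ constraints of dimension $b^{1/40}$. Both exponents are optimal up to constant factors.

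Section 5 treats monotone programs and tail events. The results concern formulations of the form (2), not general algorithms, and they do not cover large semidefinite blocks. We have not optimized the constants.

Several ingredients of the proof are known. We use the parity functional of Grigoriev (2001) and the indexing construction of Raz and McKenzie (1999), in the form used by Göös et al. (2019). Splitting a function into spread parts comes from Göös et al. (2016) and Kothari et al. (2022). The rank estimate follows Razborov (1990) and Pitassi and Robere (2018).

Two steps are new, and together they remove all dependence on $\eta$. First, a single reweighting makes the splitting exact, with no error term. Second, we control some of the parts by positivity and the others by rank, which is insensitive to the size of their coefficients.

**Notation**

We write $[n]=\{1,\dots,n\}$, and $x_T$ for the restriction of a vector to the coordinates in $T$. For $z\in\{\pm1\}^n$ let $\chi_T(z)=\prod_{e\in T}z_e$. For a function $u$ on a finite set, $\|u\|_1=\sum_x|u(x)|$. We use two classical facts.

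- Every finite dimensional normed space has an *Auerbach basis*. This is a basis of unit vectors in which each coordinate of a vector is at most its norm in absolute value.
- If $P$ is a polynomial of degree $h$ in independent uniform signs and $\rho\ge2$, then $(\mathbb E|P|^\rho)^{1/\rho}\le\rho^{h/2}(\mathbb EP^2)^{1/2}$ (Bonami, 1970).

## 2 Fréchet formulations and signed weights

### 2.1 From formulations to function spaces

A *weight* on a finite set $\Omega$ is a real function $\omega$ with $\sum_x\omega(x)=1$. It may take negative values. We write $\omega(u)=\sum_x\omega(x)u(x)$. The weight *respects* a linear space $\mathcal U$ of functions if $\omega(u)\ge0$ for every nonnegative $u\in\mathcal U$.

The next lemma is a version of the factorization theorem. It says that a formulation treats a weight which respects certain spaces as if it were a probability distribution.

**Lemma 1.** *Consider a safe formulation with $k\ge1$ constraints of dimension $q$. Let $X(x)\in\mathbb R^d$, $x\in\Omega$, be finitely many scenarios whose coordinate sums lie in $E$. There are spaces $\mathcal U_1,\dots,\mathcal U_k$ of functions on $\Omega$, each of dimension at most $q+1$, with the following property. If a weight $\omega$ respects them, then the data $\mu_i=\sum_x\omega(x)g_i(X_i(x))$ satisfy $\Phi(\mu)\ge1$.*

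*Proof.* Let $\mathcal V$ be the feasible set of (2), which we may assume to be nonempty. Replace $\mathcal A$ by the affine hull of $\mathcal V$, and $K_j$ by $M_j(\mathcal V)$. This leaves $\mathcal V$ unchanged. Put $M=(M_1,\dots,M_k)$ and $K=\prod_jK_j$. A relative interior point $\xi_0$ of $\mathcal V$ satisfies $M(\xi_0)\in\operatorname{ri}K$ (Rockafellar, 1970, Theorem 6.6).

Safety, applied to the point mass at $X(x)$, gives

$$s_x(\xi):=\textstyle\sum_i\lambda_i(\xi)^\top g_i(X_i(x))-1\ge0,\qquad\forall\xi\in\mathcal V.$$

Hence the affine set $\{(M(\xi),s_x(\xi))\mid\xi\in\mathcal A\}$ is disjoint from the relatively open convex set $\operatorname{ri}K\times(-\infty,0)$. Some affine function $(c,\tau)\mapsto\psi(c)-\kappa\tau$ vanishes on the first set and is positive on the second (Rockafellar, 1970, Theorem 11.2). Letting $\tau\to-\infty$ shows that $\kappa\ge0$, and the point $\xi_0$ excludes $\kappa=0$. After scaling, $s_x=\psi\circ M$ with $\psi\ge0$ on $K$.

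An affine function that is nonnegative on a product is a sum of affine functions that are nonnegative on the factors. Thus $s_x(\xi)=\sum_j\psi_{j,x}(M_j(\xi))$ with $\psi_{j,x}\ge0$ on $K_j$. Let $\mathcal U_j$ be spanned by the $q+1$ coefficients of $\psi_{j,x}$, viewed as functions of $x$. For each $\xi\in\mathcal V$, the function $x\mapsto\psi_{j,x}(M_j(\xi))$ is a nonnegative member of $\mathcal U_j$. Therefore

$$\textstyle\sum_i\lambda_i(\xi)^\top\mu_i-1=\sum_x\omega(x)s_x(\xi)\ge0.\qquad\square$$

### 2.2 A parity contradiction

For every large even $\nu$ there is a cubic graph on the vertex set $[\nu]$ in which each set $R$ of at most $\nu/2$ vertices has an edge boundary $\partial R$ of size at least $|R|/6$ (Bollobás, 1988). Fix one and number its edges by $[n]$, where $n=3\nu/2$. Put

$$t=\nu/24,\qquad s=\lfloor t/6\rfloor.$$

Call a vertex set *small* if it has at most $\nu/4$ elements. Expansion implies that distinct small sets have distinct boundaries. It also gives

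$$R,R'\text{ small and }|\partial(R\triangle R')|\le t\quad\Longrightarrow\quad R\triangle R'\text{ small}.\tag{3}$$

Choose signs $\sigma_v$ with $\prod_v\sigma_v=-1$. The equations $\prod_{e\ni v}z_e=\sigma_v$ have no common solution $z\in\{\pm1\}^n$, because their product reads $1=-1$. Define

$$\sigma_R=\prod_{v\in R}\sigma_v,\qquad\delta_R=\frac{1-\sigma_R\chi_{\partial R}}2,\qquad D=\sum_{R\text{ small}}\sigma_R\chi_{\partial R}.$$

The function $\delta_R$ indicates that the product of the equations in $R$ fails. Note that $|D|\le2^\nu$.

**Lemma 2.**

*(a) Let $I\subseteq[n]$ with $|I|\le t$, and let $N_T$ count the small sets $R$ with $\partial R\setminus I=T$. Then $N_\emptyset\ge1$ and $N_T\le N_\emptyset$ for all $T$.*

*(b) If $R$ is small and $|\partial R|\le t/2$, then $\chi_{[n]}D\delta_R$ has degree at most $n-t/2$ as a multilinear polynomial.*

*Proof.* (a) The empty set is counted by $N_\emptyset$. If $R_0$ is counted by $N_T$, then by (3) the map $R\mapsto R\triangle R_0$ injects the sets counted by $N_T$ into those counted by $N_\emptyset$.

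(b) Let $\hat D(T)$ be the coefficient of $\chi_T$ in $D$. If $|T|\le t/2$, then $T$ and $T\triangle\partial R$ both have at most $t$ elements. By (3), either both are boundaries of small sets or neither is. In both cases $\hat D(T)=\sigma_R\hat D(T\triangle\partial R)$. So $D\delta_R$ has no monomial of degree at most $t/2$. Multiplication by $\chi_{[n]}$ replaces each monomial by its complement. $\square$

We now hide this contradiction behind labels. Fix an integer $m\ge n^{13}$ and put

$$\Omega=[m]^n,\qquad Y=\{\pm1\}^{n\times m},\qquad z(x,y)_e=y_{e,x_e}.$$

Thus $x\in\Omega$ labels the edges, and a *table* $y\in Y$ turns labels into signs. A *pattern* $(v,a)$ is a vertex $v$ together with labels $a\in[m]^3$ for its three edges. Let $\mathbb 1_{v,a}(x)$ indicate that $x$ contains this pattern. The table $y$ *forbids* $(v,a)$ if $\prod_{e\ni v}y_{e,a_e}\ne\sigma_v$. Since the parity equations have no solution,

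$$\text{for every table, every labeling contains a forbidden pattern.}\tag{4}$$

### 2.3 An exact decomposition

Put $Q=m^{1/12}$. A *subcube* is a set $C=\{x\mid x_I=\alpha\}$, and $I$ is its set of fixed coordinates.

**Definition 2** (Spread functions). *A function $p\ge0$ is spread on the subcube $C$ if it vanishes outside $C$ and*

$$\sum_{x:\,x_T=a}p(x)\le2Q\,m^{-|T|/2}\|p\|_1,\qquad\max_xp(x)\le2Q\,m^{s-n}\|p\|_1,\tag{5}$$

*where the first inequality is required for all $T\subseteq[n]\setminus I$ and $a\in[m]^T$.*

These conditions are linear in $p$. We will need them to hold for a whole space of functions at once. The following lemma adapts the reweighting of Cohen et al. (2015) to the $\ell_1$ norm.

**Lemma 3.** *Let $\mathcal U$ be a space of dimension at most $Q$ of functions on a finite nonempty set $Z$. There is a nonzero $\theta:Z\to[0,1]$ such that*

$$\theta(x)|u(x)|\le\frac{2Q}{|Z|}\,\|\theta u\|_1,\qquad\forall x\in Z,\ u\in\mathcal U.$$

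*Proof.* We may assume $\mathcal U\neq\{0\}$. Put $\tau=2Q/|Z|$. For $\gamma>0$ consider the norm $\|u\|_\theta=\sum_x(\theta(x)+\gamma)|u(x)|$. The functions $\theta:Z\to[0,1]$ that satisfy $\theta(x)|u(x)|\le\tau\|u\|_\theta$ for all $x$ and $u$ form a compact set containing $0$. Choose one with the largest sum, and let

$$\ell(x)=\max\{\theta(x)|u(x)|\mid u\in\mathcal U,\ \|u\|_\theta=1\}.$$

If $\theta(x)<1$, then $\ell(x)=\tau$, since otherwise $\theta(x)$ could be increased slightly.

An Auerbach basis $(u_i)$ gives $\ell(x)\le\sum_i\theta(x)|u_i(x)|$, and hence $\sum_x\ell(x)\le Q$. So $\theta=1$ on at least half of $Z$. Any limit point of these functions as $\gamma\to0$ has the required properties. $\square$

**Lemma 4** (Exact decomposition). *Let $\mathcal U_1,\dots,\mathcal U_k$ be spaces of functions on $\Omega$ of dimension at most $Q$, with $k\le m^{s/2}/2$. There is a nonzero function $r$, spread on $\Omega$, which for every $j$ can be written as*

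$$r=\textstyle\sum_C\theta_{j,C}.$$

*Here $C$ ranges over the subcubes with at most $s$ fixed coordinates, $\theta_{j,C}\ge0$ vanishes outside $C$, and $\theta_{j,C}|u|$ is spread on $C$ for every $u\in\mathcal U_j$.*

*Proof.* The functions that qualify as $\theta_{j,C}$ form a closed convex cone. Let $\Theta_j$ be the sum of these cones over $C$. It is closed because all the summands lie in the nonnegative orthant.

We first show that every set $Z\subseteq\Omega$ with $|Z|\ge m^{n-s/2}$ supports a nonzero member of $\Theta_j$. Among all subcubes with $|Z\cap C|\ge m^{-|I|/2}|Z|$, choose one with $|I|$ maximal. From $|Z\cap C|\le m^{n-|I|}$ we get $|I|\le s$, and then $|Z\cap C|\ge m^{n-s}$. By maximality, fixing further coordinates $T$ retains at most a fraction $m^{-|T|/2}$ of $Z\cap C$. Apply Lemma 3 to the restriction of $\mathcal U_j$ to $Z\cap C$, and extend $\theta$ by zero. The last two estimates then give (5) for every $\theta|u|$.

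Let $\mathcal R$ be the nonempty compact convex set of functions that are spread on $\Omega$ and have sum one. Suppose that no $r\in\mathcal R$ lies in all the $\Theta_j$. Separating $\{(r,\dots,r)\mid r\in\mathcal R\}$ from $\prod_j\Theta_j$ gives functions $\phi_j$ such that

$$\langle\phi_j,\theta\rangle\ge0\quad\forall\theta\in\Theta_j,\qquad\textstyle\sum_j\langle\phi_j,r\rangle<0\quad\forall r\in\mathcal R.$$

The set $\{\phi_j<0\}$ supports no nonzero member of $\Theta_j$, so it has fewer than $m^{n-s/2}$ points. Hence the set on which all $\phi_j$ are nonnegative contains at least half of $\Omega$. The uniform distribution on this set belongs to $\mathcal R$, which contradicts the second inequality. $\square$

### 2.4 Weights that avoid all forbidden patterns

By (4), no probability distribution on $\Omega$ gives mass zero to every forbidden pattern. A weight can do so while respecting exponentially many spaces.

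**Theorem 1.** *Let $\nu$ be even and sufficiently large, and let $m\ge n^{13}$. Let $\mathcal U_1,\dots,\mathcal U_k$ be spaces of functions on $\Omega$ of dimension at most $m^{1/12}$, with $k\le m^{\nu/300}$. Then there are a table $y$ and a weight $\omega$ which respects every $\mathcal U_j$ and satisfies $\omega(\mathbb 1_{v,a})=0$ for every pattern forbidden by $y$.*

*Proof.* For a table $y$, consider the polyhedral cone generated by the nonnegative members of the $\mathcal U_j$ and by the functions $\pm\mathbb 1_{v,a}$ with $(v,a)$ forbidden. If this cone does not contain the constant $-1$, a separating functional normalizes to the required weight. We may therefore suppose, for a contradiction, that every $y$ admits an identity

$$1+\textstyle\sum_ju_{j,y}=h_y.\tag{6}$$

Here $u_{j,y}\in\mathcal U_j$ is nonnegative, and $h_y$ is a linear combination of indicators of patterns forbidden by $y$.

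For large $\nu$ we have $k\le m^{s/2}/2$. Take $r$ and $\theta_{j,C}$ from Lemma 4. They do not depend on $y$, and there are at most $2^nm^s$ subcubes $C$ involved.

*Step 1: most tables make the free signs nearly uniform.* Let $\mathcal W$ be one of the spaces $\theta_{j,C}\,\mathcal U_j$, with $I$ the fixed coordinates of $C$, or the line spanned by $r$, with $I=\emptyset$. There are at most $k2^nm^s+1\le m^\nu$ such spaces. For $w\in\mathcal W$ put

$$w_T(y)=\textstyle\sum_xw(x)\chi_T(z(x,y)).$$

Call $y$ *good* if, for every such space and every $w\in\mathcal W$,

$$\sum_{\emptyset\ne T\subseteq[n]\setminus I}|w_T(y)|\le\tfrac12\|w\|_1.\tag{7}$$

We claim that at least half of all tables are good. Fix $\mathcal W$ and an Auerbach basis of it for $\|\cdot\|_1$. Let $Z(y)$ be the sum of the left side of (7) over this basis. If $Z(y)\le1/2$, then (7) holds on all of $\mathcal W$.

For a basis element $w$, the polynomial $w_T$ has degree at most $|T|$ in $y$. Its coefficients are the sums of $w$ over the sets $\{x_T=a\}$. Since $|w|$ is spread and $\|w\|_1=1$, a uniformly random table satisfies $\mathbb E\,w_T^2\le2Qm^{-|T|/2}$. Take $\rho=\lceil\nu\log_2m\rceil+1$. The inequalities of Bonami and Minkowski give, for large $\nu$,

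$$(\mathbb EZ^\rho)^{1/\rho}\le Q\sqrt{2Q}\left[(1+\sqrt\rho\,m^{-1/4})^n-1\right]\le2\sqrt2\,n\sqrt\rho\,m^{-1/8}\le\tfrac14.$$

The last two steps use $n\sqrt\rho=O(m^{3/26}\sqrt{\log m})$ and $3/26<1/8$. By Markov's inequality, $Z>1/2$ has probability at most $2^{-\rho}\le m^{-\nu}/2$. A union bound proves the claim.

*Step 2: the live part of (6) correlates with $D$.* Fix a good table $y$. On a subcube $C$ the signs $z(x,y)_I$ are constant. Call $C$ *dead* if these signs give $\delta_R=1$ for some small $R$ with $\partial R\subseteq I$, and *live* otherwise. The subcube $\Omega$ itself is live.

Suppose that $w\in\mathcal W$ is nonnegative and that its subcube is live. In $\sum_xw(x)D(z(x,y))$, each small $R$ with $\partial R\subseteq I$ contributes $\|w\|_1$. Each small $R$ with $\partial R\setminus I=T\ne\emptyset$ contributes $\pm w_T(y)$. Lemma 2(a) and (7) therefore give

$$\textstyle\sum_xw(x)D(z(x,y))\ge N_\emptyset\left(\|w\|_1-\tfrac12\|w\|_1\right)\ge\tfrac12\|w\|_1.\tag{8}$$

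Multiply (6) by $r$, expand $r$ as in Lemma 4, and move the dead terms to the right:

$$r+\sum_j\sum_{C\text{ live}}\theta_{j,C}\,u_{j,y}\;=\;rh_y-\sum_j\sum_{C\text{ dead}}\theta_{j,C}\,u_{j,y}.\tag{9}$$

The left side is nonnegative and nonzero. Let $f_y$ be its positive multiple with $\|f_y\|_1=m^n$. Summing (5) and (8) over the terms on the left yields

$$0\le f_y\le2Qm^s,\qquad\textstyle\sum_xf_y(x)D(z(x,y))\ge m^n/2.\tag{10}$$

*Step 3: the left side of (9) forces a large rank.* Define two matrices on $\Omega\times Y$ by

$$H(x,y)=\chi_{[n]}(z(x,y)),\qquad B(x,y)=H(x,y)\,D(z(x,y))\,f_y(x),$$

where $f_y:=0$ if $y$ is not good. The rows of $H$ are distinct characters of $Y$, so its spectral norm is $|Y|^{1/2}$. By (10) and Step 1,

$$\langle B,H\rangle\ge m^n|Y|/4,\qquad\|B\|_F^2\le4^\nu\cdot2Qm^s\cdot m^n|Y|.$$

The trace norm of $B$ is at most $(\operatorname{rank}B)^{1/2}\|B\|_F$. Hence $\langle B,H\rangle^2\le|Y|\,\|B\|_F^2\operatorname{rank}B$, and

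$$\operatorname{rank}B\ge\frac{m^{n-s}}{32\cdot4^\nu Q}.\tag{11}$$

*Step 4: the right side of (9) forces a small rank.* Let $\mathcal G$ be the span of all the spaces $\theta_{j,C}\,\mathcal U_j$ and all the functions $r\mathbb 1_{v,a}$. It does not depend on $y$, and for large $\nu$

$$\dim\mathcal G\le kQ2^nm^s+\nu m^3\le Q2^nm^{3s/2}.$$

Expand $h_y$ in forbidden patterns. Each term on the right of (9) then lies in $\mathcal G$. It is also supported where $\delta_R(z(x,y))=1$, for some small $R$ with $|\partial R|\le t/2$. For a dead subcube this follows from the definition, and for a forbidden pattern $(v,a)$ we take $R=\{v\}$. Grouping the terms by $R$ gives

$$B(x,y)=\sum_RG_R(x,y)\cdot(\chi_{[n]}D\delta_R)(z(x,y)),$$

with at most $2^\nu$ summands, where every column of $G_R$ belongs to $\mathcal G$.

The matrix $\chi_T(z(x,y))$ has at most $m^{|T|}$ distinct rows. By Lemma 2(b), the second factor in each summand therefore has rank at most $2^nm^{n-t/2}$. The rank of an entrywise product is at most the product of the ranks, so

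$$\operatorname{rank}B\le2^\nu4^nQ\,m^{n-t/2+3s/2}.\tag{12}$$

Now $t/2-5s/2\ge\nu/288$ and $4^n=8^\nu$. Comparing (11) with (12) gives

$$m^{\nu/288}\le32\cdot64^\nu m^{1/6}.$$

This is false for large $\nu$, because $m\ge n^{13}$. $\square$

### 2.5 Encoding labelings as sums

Both applications use the same integers. Orient the edges, let $\epsilon_{v,e}$ be $+1$ at the head of $e$ and $-1$ at its tail, and put

$$c_{v,a}=\textstyle\sum_{e\ni v}\epsilon_{v,e}\,a_e\,m^e.$$

If one pattern $(v,a^v)$ is chosen at each vertex, then

$$\textstyle\sum_vc_{v,a^v}=0\iff\text{the chosen patterns come from a single labeling}.\tag{13}$$

Indeed, the coefficient of $m^e$ in this sum is the difference between the two labels given to $e$, which is smaller than $m$ in absolute value.

In both applications we add the $\nu m^3$ lines spanned by the functions $\mathbb 1_{v,a}$ to the spaces in Theorem 1. The numbers

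$$p_{v,a}:=\omega(\mathbb 1_{v,a})\tag{14}$$

then form a probability vector for each $v$, and they vanish on the forbidden patterns.

## 3 Fréchet inequalities with four marginal moments

The natural refinement of mean and variance information adds skewness and kurtosis, so that $g_i(\tau)=(1,\tau,\tau^2,\tau^3,\tau^4)$. These moments determine any law on two points $\alpha\neq\alpha'$. The identity $\mathbb E(X-\alpha)^2(X-\alpha')^2=0$ confines $X$ to the two points, and the mean fixes their probabilities.

**Theorem 2.** *Let $d$ be sufficiently large and let $E$ be a bounded nonempty Borel set. Consider a safe formulation for four marginal moments with at most $\exp(d^{1/40})$ constraints of dimension at most $d^{1/40}$. Then there are feasible data $\mu$ with $F(\mu)=0$ and $\Phi(\mu)\ge1$.*

*Proof.* Put $m=n^{13}$ and take the largest even $\nu$ with $\nu m^3\le d$. Since $\nu m^3=\frac23n^{40}$, we have $n\ge d^{1/40}$ for large $d$.

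Introduce one risk for each pattern, and set the remaining risks to zero. The risk $(v,a)$ is either *inactive*, with value $0$, or *active*, with value $\Lambda^v+c_{v,a}$. Here $\Lambda$ is an integer larger than $m^3+\sum_{v,a}|c_{v,a}|$. Put $\beta=\sum_v\Lambda^v$.

Comparing digits in base $\Lambda$ shows that the total equals $\beta$ exactly when one pattern is active at each vertex and their integers $c_{v,a}$ sum to zero. By (13), this means that the active patterns are those of a labeling.

Multiply all values by a number $L$ larger than the diameter of $E$. Then translate the first risk so that the total $L\beta$ moves to a point of $E$. Now $S_d\in E$ holds exactly when the active patterns are those of a labeling.

Each $x\in\Omega$ thus defines a scenario with sum in $E$. Take the spaces given by Lemma 1 and add the lines of Section 2.5. For large $d$, their number is at most $e^n+n^{40}\le m^{\nu/300}$, and their dimensions are at most $n+1\le m^{1/12}$. Let $y$ and $\omega$ be given by Theorem 1.

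Lemma 1 gives $\Phi(\mu)\ge1$, where $\mu$ consists of the moments of the laws under which risk $(v,a)$ is active with probability $p_{v,a}$. These moments determine the laws. In every joint distribution consistent with $\mu$, all forbidden patterns are therefore inactive almost surely. By (4), the event $S_d\in E$ has probability zero. $\square$

The proof uses only two-point risks with fixed exposures. For the exposures constructed there, it applies equally to a credit portfolio whose data are the individual default probabilities.

## 4 Fréchet inequalities with uneven marginal histograms

For each risk, partition the real line into $b$ fixed intervals, and let $g_i$ be the vector of their indicators. The data $\mu_i$ are the bin probabilities. We no longer require the bins to have equal widths.

**Theorem 3.** *Let $d$ be sufficiently large, $b\ge d^{40}$ and $E=(-\frac12,0]$. There are partitions into $b$ bins with the following property. For every safe formulation with at most $b^{d/1000}$ constraints of dimension at most $b^{1/40}$, there are histograms $\mu$ with $F(\mu)=0$ and $\Phi(\mu)\ge1$.*

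*Proof.* Let $\nu\in\{d-1,d\}$ be even, and let $m$ be the largest integer with $2m^3+1\le b$. For large $d$ we have $m\ge n^{13}$ and $b\le m^{3.1}$.

For fixed $v$ the integers $c_{v,a}$ are distinct. Give risk $v$ the $m^3$ narrow bins $(c_{v,a}-\frac1{2d},c_{v,a}]$. Their complement consists of $m^3+1$ intervals, which we subdivide to obtain $b$ bins in total. If $d$ is odd, give the last risk the narrow bin $(-\frac1{2d},0]$, and set it to $0$ in all scenarios.

A labeling $x$ defines the scenario in which risk $v$ equals $c_{v,a}$, where $(v,a)$ is the pattern of $x$ at $v$. Its sum is $0\in E$ by (13). Take the spaces given by Lemma 1 and add the lines of Section 2.5. For large $d$, their number is at most $m^{0.0031d}+\nu m^3\le m^{\nu/300}$, and their dimensions are at most $m^{3.1/40}+1\le m^{1/12}$. Let $y$ and $\omega$ be given by Theorem 1.

Lemma 1 gives $\Phi(\mu)\ge1$ for the histograms that put mass $p_{v,a}$ on the narrow bins. Under any joint distribution consistent with them, each risk $v$ almost surely selects a pattern $(v,a^v)$ that is not forbidden. By (4) and (13), the integer $c=\sum_vc_{v,a^v}$ is nonzero. Since $S_d\in(c-\frac12,c]$, we have $S_d\notin E$ almost surely. $\square$

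The linear programming dual of (1) has one inequality for each combination of bins. It is an exact formulation with $b^d$ constraints of dimension one. It can also be read as a single convex constraint of dimension $db\le b^{41/40}$. Both exponents in Theorem 3 are thus optimal up to constant factors.

## 5 Extensions

### 5.1 Monotone linear and convex programs

Let $\mathcal V$ be a set of pairs $(\pi,\xi)$, with $\pi\in\mathbb R^N$, described by linear equations and convex constraints as in Definition 1. We say that $\mathcal V$ *accepts* $w\in\{0,1\}^N$ if it contains a pair with $\pi\le w$.

This model includes the test $\max\{c^\top\xi\mid A\xi\le a+Bw\}>0$ with $B\ge0$, which is one of the monotone linear programming gates of Oliveira and Pudlák (2019). Because there are finitely many inputs, the strict inequality can be replaced by a positive threshold. We make no claim about circuits that combine their different types of gates.

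Let $m=n^{13}$ and $N=\nu m^3$. An input $w\in\{0,1\}^N$ selects some of the parity equations $\prod_{e\ni v}y_{e,a_e}=\sigma_v$ in the unknown table $y$. Inconsistency of the selected system is a monotone function of $w$, and Gaussian elimination decides it.

**Corollary 1.** *Let $\nu$ be even and sufficiently large.*

*(a) No set with at most $\exp(N^{1/40})$ constraints of dimension at most $N^{1/40}$ accepts exactly the inconsistent systems.*

*(b) Let $W(x,y)$ count the patterns of $x$ that $y$ forbids. For every $\eta\in(0,1]$, the matrix with entries $W(x,y)-\eta$ has nonnegative rank greater than $m^{\nu/300}$.*

*Proof.* (a) Suppose that $\mathcal V$ is such a set. By (4), each input $w^x=(\mathbb 1_{v,a}(x))_{v,a}$ is inconsistent. Choose $(\pi^x,\xi^x)\in\mathcal V$ with $\pi^x\le w^x$.

Let $\mathcal U_j$ consist of the affine functions of $M_j(\pi^x,\xi^x)$. Add the $2N$ lines spanned by the coordinates of $w^x$ and of $w^x-\pi^x$. Since $N^{1/40}<n$, Theorem 1 applies and gives $y$ and $\omega$. Put $(\pi,\xi)=\sum_x\omega(x)(\pi^x,\xi^x)$.

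This point satisfies the linear equations. Its image under $M_j$ satisfies every affine inequality valid for the points $M_j(\pi^x,\xi^x)$. It therefore lies in their convex hull, and hence in $K_j$. Thus $(\pi,\xi)\in\mathcal V$.

Moreover $\pi\le p$, with $p$ as in (14). So $\mathcal V$ accepts the system of all equations that $y$ satisfies. This system is consistent, a contradiction.

(b) Suppose that $W(x,y)-\eta=\sum_{j\le k}u_j(x)\lambda_j(y)$ with nonnegative factors and $k\le m^{\nu/300}$. Apply Theorem 1 to the lines spanned by the $u_j$. Evaluating $\omega$ on the column $y$ gives $-\eta\ge0$. $\square$

### 5.2 Tail events

The bounded event in Theorem 3 matters. For a tail event, $F=0$ can be recognized by adding up the right endpoints of the highest occupied bins. Nevertheless, a safe formulation of the size in Theorem 3 cannot be exact for $E=[0,\infty)$ on the same bins.

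The scenarios still have their sums in $E$, so the proof again produces histograms with $\Phi(\mu)\ge1$. Under every consistent joint distribution, the integer $c$ in that proof satisfies $S_d\le c$ and $c\ne0$. Its mean is

$$\textstyle\sum_{v,a}p_{v,a}c_{v,a}=\sum_x\omega(x)\sum_{v,a}\mathbb 1_{v,a}(x)\,c_{v,a}=0.$$

If $c^*$ bounds $|c|$, then $\mathbb P(c<0)\ge1/(1+c^*)$. Hence $F(\mu)<1$.

## 6 Conclusion

Two marginal moments and evenly spaced histograms admit small exact convex formulations. With four moments, or with suitable uneven bins, small safe formulations built from low dimensional constraints return the trivial bound on some instances where the event is impossible. This holds whatever coefficients and convex sets they use. We leave open whether it extends to semidefinite blocks of arbitrary polynomial order, and whether the bound for four moments can be raised to $\exp(\Omega(d))$.
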